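# When Is Online Learning with Adaptive Conjectures Secure?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In conjectural online learning (COL), a defender keeps a Bayesian posterior over models, samples a conjecture, and acts as if it were true. Existing guarantees say that the conjectures come to fit the data. We ask whether the defender also attains the value of the game against an attacker who steers the data. For repeated games with a hidden state and unobserved costs, we answer this question for every prior. In dimension at least two, COL is secure uniformly over games if and only if neighboring small balls have asymptotically equal prior mass. Equivalently, its posterior satisfies the Bernstein–von Mises theorem. Full support suffices only in dimension one. We also compute the limiting value of manipulation against many randomly drawn conjectures in a fixed two-action game. The misspecification vanishes as their number grows, but the loss need not. A small random perturbation of the conjecture repairs this. Finally, one-step rollout preserves security in stochastic games with an observed state, whereas every longer lookahead can destroy it.

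## I. Introduction

A defender who learns from alerts learns from data that its opponent helps to produce. Hammar, Li, Stadler, and Zhu [1] propose **C**onjectural **O**nline **L**earning (COL) for automated security response in changing and misspecified environments. The defender updates a posterior over models, samples a conjecture, and selects an action by rollout. Their guarantees concern the fit of the conjectures [1, Thm. 4] and the cost computed under the conjectured model [1, Thm. 3].

These guarantees leave open what the defender pays when the attacker varies its behavior to manipulate the posterior. The theory of Bayesian consistency suggests that only the support of the prior should matter in the long run [2]–[4]. It also suggests that a fine finite set of conjectures should do almost as well as a continuum. Against an attacker, both expectations fail.

**Motivating example: two servers.** Let $s\in\{0,1,2\}$ servers be compromised in a period, and take the costs used in [1]. Continuing costs $s^{5/4}$. Recovering costs $1$ if $s=0$ and $-1$ otherwise. The value of the repeated game is about $0.54$, and COL with a smooth prior guarantees it. Now replace that prior by $M$ samples from it. As $M\to\infty$, the long-run cost that an attacker can inflict tends to about $1.31$. A defender who ignores all alerts and always recovers pays at most $1$.

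**Contributions.**

1. We characterize the priors for which COL is secure (Theorem 1). In dimension at least two, security, vanishing regret, asymptotic normality of the posterior, and a local flatness property of the prior are equivalent. To our knowledge, earlier adversarial guarantees for posterior sampling give only sufficient conditions, for special priors.
2. We determine the limiting value of manipulation against finite random sets of conjectures (Theorem 2), and we give a repair (Proposition 1).
3. We show that security extends to one-step rollout in stochastic games and can fail for every longer lookahead (Theorem 3).

## II. Use Case: Repeated Intrusions

An operator protects $N$ servers that are reinstalled after every period. In each period, an attacker decides how many servers to compromise, and the operator decides whether to take a costly recovery action. The operator then receives a noisy alert. It sees neither the intrusion nor its cost. The attacker knows the operator's algorithm and prior.

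This is a variant of the use case in [1] in which intrusions do not persist and alerts arrive after the action. It separates learning from planning. We return to planning in §V-C.

## III. Game Model of the Use Case

**Notation.** The Euclidean inner product and norm are $a\cdot b$ and $|a|$. The closed Euclidean ball is $B(x,r)$. The Kullback–Leibler divergence is $D_x(\theta)=\sum_o x_o\ln(x_o/\theta_o)$. The Fisher inner product at a positive vector $x$ is $\langle a,b\rangle_x=\sum_o a_ob_o/x_o$, with norm $\|\cdot\|_x$. Constants $c,C>0$ may change between lines.

### A. Actions and Observability

At step $t$, the attacker chooses a hidden state $s_t\in\mathcal S$ and the defender simultaneously chooses $a_t\in\mathcal A$. The defender then observes only an alert $o_t\in\mathcal O$ with distribution $z_{s_t}$. All three sets are finite.

Fix an affine space $\mathcal M\subseteq\{\theta\in\mathbb R^{\mathcal O}:\sum_o\theta_o=1\}$ of dimension $k\ge1$, with direction space $E$. Fix also a nonempty convex set $\mathcal U$ of strictly positive vectors that is open in $\mathcal M$. The distributions $z_s$ lie in $\mathcal U$.

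If the $N+1$ alert distributions of the use case are known and affinely independent, we can take $\mathcal M$ to be their affine hull, so that $k=N$. If nothing is known about them, $k=|\mathcal O|-1$.

We write $\Pi_x$ for the Fisher-orthogonal projection onto $E$, and $G_x$ for a standard Gaussian vector in $(E,\langle\cdot,\cdot\rangle_x)$.

### B. Strategies and Objectives

Action $a$ costs $c_a\cdot z_s$ in state $s$, where $c_a\in[-1,1]^{\mathcal O}$. When the $z_s$ are affinely independent, every cost function has this form after scaling. Put $\Phi(m)=\min_a c_a\cdot m$. The value of the game and the defender's average cost are
$$
V=\max_{x\in\operatorname{conv}\{z_s\}}\Phi(x),\qquad J_T=\frac1T\,\mathbb E\sum_{t=1}^Tc_{a_t}\cdot z_{s_t}.
$$

A *conjecture* is an alert distribution $\theta\in\mathcal M$. The prior $\rho$ is any Borel probability measure on conjectures that gives positive mass to the strictly positive ones. It may be misspecified.

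For $n\in\mathbb R_+^{\mathcal O}$, let
$$
\rho[n](d\theta)\propto\prod_o\theta_o^{n_o}\,\rho(d\theta).
$$
Let $n_t$ be the vector of alert counts after $t$ steps. COL samples $\theta_t\sim\rho[n_t]$ and plays
$$
a_{t+1}=a(\theta_t)\in\arg\min_a c_a\cdot\theta_t,
$$
with a fixed tie-breaking rule. In this game, rollout with any lookahead reduces to this choice.

The attacker may randomize and use the entire past, but it does not see the current sample. This restriction strengthens our negative results. The positive results need it, because an attacker who sees the sample knows the defender's action.

Put $m_t=\sum_{\tau\le t}z_{s_\tau}$, $x_t=m_t/t$, and $\omega_t=\int c_{a(\theta)}\,\rho[n_t](d\theta)$. The *regret* is
$$
R_t=\sum_{\tau\le t}\omega_{\tau-1}\cdot z_{s_\tau}-\Phi(m_t).
$$

## IV. Problem Statement

A defender can guarantee $V$ without learning, by playing a minimax strategy. We require that learning preserve this guarantee.

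**Definition 1 (Security).** COL is *secure* if, for every compact convex $\mathcal K\subset\mathcal U$,
$$
\limsup_{T\to\infty}\ \sup\,(J_T-V)\le0.
$$
The supremum is over all games with $z_s\in\mathcal K$ and all attacker strategies. COL is *regret-free* if $\sup\mathbb E\max_{t\le T}|R_t|=o(T)$ for every such $\mathcal K$.

This is the safety criterion of Fudenberg and Levine [5], required uniformly over bounded costs as in U-calibration [6].

**Problem 1 (Manipulation of conjectures).** An attacker who knows $\rho$ varies the hidden state arbitrarily. We ask three questions.

- For which priors is COL secure?
- How much can the attacker gain when the conjectures form a fine finite set?
- Does a longer lookahead protect the defender?

## V. Security of Online Learning with Adaptive Conjectures

### A. Characterization of the Secure Priors

**Definition 2 (Flat prior).** The prior $\rho$ is *flat* if its support contains $\mathcal U$ and, for every compact $\mathcal K\subset\mathcal U$,
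$$
\lim_{r\to0}\ \sup_{x,x'\in\mathcal K,\ |x-x'|\le r}\left|\frac{\rho(B(x,r))}{\rho(B(x',r))}-1\right|=0.
$$

A prior with a continuous positive density on $\mathcal U$ is flat. A prior with an atom in $\mathcal U$ is not, nor is one whose density jumps across a hyperplane in $\mathcal U$. In harmonic analysis, measures of this kind are called symmetric, and some are singular [7].

**Theorem 1.**

*(A) If $k\ge2$, the following are equivalent.*

1. *COL is secure.*
2. *COL is regret-free.*
3. *(Bernstein–von Mises.) Whenever $t_j\to\infty$ and $x_j\to x\in\mathcal U$, the law of $\sqrt{t_j}(\theta-x_j)$ under $\rho[t_jx_j]$ converges weakly to that of $G_x$.*
4. *The prior is flat.*

*(B) If $k=1$, statements 1 and 2 are each equivalent to $\mathcal U\subseteq\operatorname{supp}\rho$.*

Theorem 1 shows that the prior is never forgotten against an attacker. A full-support prior yields a posterior that concentrates at the true average alert distribution $x_t$. Yet if $k\ge2$ and the prior is not flat, the defender loses a constant per step over arbitrarily long horizons. The games that witness this have two actions and a fixed alert model. Only their costs depend on the horizon.

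The attack moves the alert counts around a small rectangle near the defender's decision boundary. Each circuit restores the statistics of the data, and the attacker keeps any profit made along the way. Integrated over positions of the boundary, this profit is proportional to a mixed second difference of the logarithm of the posterior's normalizing constant.

Security forces that difference to vanish on every Fisher rectangle, which makes the limiting function quadratic and the posterior Gaussian. The argument is related to Maxwell's characterization of the Gaussian law [8], and it likewise needs two dimensions. The main difficulty is that an arbitrary prior need not concentrate at rate $t^{-1/2}$, so this rate must itself be deduced from security. The proof is in Appendices A–D.

### B. The Value of Manipulation

Implementations use finitely many conjectures, as do the experiments in [1]. Such priors are never flat, but one might hope that their loss is small when the conjectures are closely spaced.

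Fix a game with two actions, $\mathsf S$ (recover) and $\mathsf C$ (continue). Suppose that $Z=\operatorname{conv}\{z_s\}$ has dimension $k\ge2$. Suppose also that $H=\{\theta\in\mathcal M:c_{\mathsf S}\cdot\theta=c_{\mathsf C}\cdot\theta\}$ is a hyperplane of $\mathcal M$ that meets the interior of $Z$. Define
$$
W=\max\Big\{\sum_s\pi_s\max_a c_a\cdot z_s:\ \pi\in\Delta(\mathcal S),\ \sum_s\pi_sz_s\in H\Big\},\qquad V^\sharp=\max\{V,W\}.
$$
Thus $W$ is the payoff of an attacker who keeps its average behavior on the decision boundary and meets the wrong response at every step.

**Theorem 2.** *Let $\Theta_M$ consist of $M$ independent conjectures drawn from a distribution with a continuous positive density on $\mathcal U$. Fix $\epsilon>0$. With probability tending to $1$ as $M\to\infty$, every prior with support $\Theta_M$ satisfies*
$$
V^\sharp-\epsilon\le\liminf_{T\to\infty}\sup J_T\le\limsup_{T\to\infty}\sup J_T\le V^\sharp+\epsilon,
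$$
*where the suprema are over attacker strategies. The lower bound is achieved by an attacker who knows $\Theta_M$ and $T$ but observes nothing during play.*

The game in Theorem 2 is fixed. In the motivating example, both maxima put probability $p=1/(2+2^{5/4})$ on $s=2$ and the rest on $s=0$. Hence $V=2^{5/4}p\approx0.54$ and $V^\sharp=V+1-p\approx1.31$. This holds for any three positive, affinely independent alert distributions.

During the attack, the posterior concentrates on two best-fitting conjectures, both close to the empirical alert distribution. Convergence to best fits therefore does not prevent the loss. The proof is in Appendix E.

There is a simple repair. *Perturbed COL* plays $a(\theta_t+\sigma G)$, where $\sigma>0$ and $G$ is a fresh Euclidean standard Gaussian vector in $E$.

**Proposition 1.** *Suppose that every point of a compact convex $\mathcal K\subset\mathcal U$ is within distance $\eta\ge0$ of $\operatorname{supp}\rho$. Over games with $z_s\in\mathcal K$, perturbed COL satisfies*
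$$
\limsup_{T\to\infty}\sup\,(J_T-V)\le C_{\mathcal K}\,(\sigma+\eta/\sigma).
$$

For $\eta>0$, the choice $\sigma=\sqrt\eta$ gives a loss of $O(\sqrt\eta)$. The proof is in Appendix F.

### C. The Role of the Lookahead Horizon

Now add an observed state $i$ from a finite set. In state $i$, the players interact as in §III. The bounded cost and the next observed state are drawn from a known law that depends on $(i,a,o)$. The defender has an independent prior for the alert distribution in each observed state.

With lookahead $\ell$, COL samples one conjecture per state and minimizes the conjectured cost of $\ell$ steps plus a terminal cost. For a fixed terminal cost $h$, with any discounting included, let $V_h$ be the largest value among the stage games with costs
$$
c^i_a(o)=\mathbb E[\text{cost}+h(\text{next state})\mid i,a,o]-h(i).
$$
If $h$ solves the average-cost Shapley equation, then $V_h$ is the value of the stochastic game.

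**Theorem 3.**

*(A) If every prior is secure, COL with $\ell=1$ and terminal cost $h$ satisfies $\limsup_T\sup J_T\le V_h$.*

*(B) For every planning discount $\gamma\in(0,1)$, there is a game with three observed states and value $0$ in which the uniformly random base strategy has cost-to-go $0$ under every conjecture. With this terminal cost and any independent full-support priors,*
$$
\limsup_T\sup J_T\le0\quad\text{if }\ell=1,\qquad\liminf_T\sup J_T\ge\tfrac18\quad\text{if }2\le\ell\le\infty.
$$

A longer lookahead makes the decision in one state depend on the conjecture about another. The attacker can then control the decision by steering that second conjecture. The proof is in Appendix G.

## VI. Related Work

### A. Learning with Misspecified Models

Berk–Nash equilibrium [2] and the dynamics in [3] describe Bayesian learning in a fixed environment. Dai, Chen, and Qian [9] classify long-run regimes of posterior sampling over finitely many misspecified bandit models. Small modeling or inference errors are known to cause large losses in contracting [10] and in bandits [11]. In our repeated game, the defender's actions do not affect what it can observe, and losses occur even when the posterior is consistent.

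### B. Posterior Sampling against Adversaries

The closest results are those of Lewi, Kaplan, and Mansour [12] and Gopalan [13]. The former analyze Thompson sampling with a Beta prior on adversarial binary sequences. The latter identifies Gaussian Thompson sampling with following a perturbed leader. These papers obtain rates for particular priors. We give no rates, but we characterize all priors.

Our sufficiency proof and Proposition 1 use the perturbed-leader method of Hannan [14] and Kalai and Vempala [15], in the potential form of [16]. The work in [17], [18] concerns posterior sampling for an unknown game, rather than best responses to sampled opponent behavior.

### C. Manipulation of Learners

Hart and Mas-Colell [19] show the importance of integrability for adaptive strategies. Deng, Schneider, and Sivan [20] formulate the exploitation of mean-based learners as a control problem. Naveiro, Caballero, and Maroñas [21] steer a posterior by altering a dataset. The point-selection argument in Appendix C is borrowed from blow-up analysis, where it is known as the doubling lemma [22].

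## VII. Conclusion and Future Work

Consistency of COL depends on the support of the prior. Its security, in two or more dimensions, depends on the prior's fine structure and is equivalent to asymptotic normality. Refining a random set of conjectures does not restore security, and lengthening the lookahead can destroy it.

Our positive results cover hidden states that are chosen afresh and persistent states that are observed. They do not cover persistent hidden states, as in the full game of [1], or alert distributions on the boundary of $\mathcal U$. We also leave open the characterization of secure priors for a single fixed game.

## Appendix A: Preliminaries

We use two facts about finite convex functions on an open convex set [23, Thms. 10.9 and 24.5]:

- A pointwise bounded sequence has a locally uniformly convergent subsequence.
- If $f_j\to f$, $y_j\to y$, and $f$ is differentiable at $y$, then all subgradients of $f_j$ at $y_j$ converge to $\nabla f(y)$.

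Uniformly for $x$ in a compact subset of $\mathcal U$, Pinsker's inequality and Taylor's theorem give
$$
D_x(\theta)\ge c|\theta-x|^2,\qquad D_x(\theta)=\big(\tfrac12+o(1)\big)\|\theta-x\|_x^2\quad(\theta\to x).\tag{1}
$$
The process $\zeta_t=n_t-m_t$ is a martingale with bounded increments.

**Lemma 1.** *Let $\mathcal K\subset\mathcal U$ be compact, $x\in\mathcal K$, and $n=\tau x+\xi$, with $|\xi|/\tau$ small.*

*(A) There is a function $e$ with $|e(\theta)|\le C|\xi|$ such that*
$$
\sum_on_o\ln\frac{\theta_o}{x_o}=\langle\Pi_x\xi,\theta-x\rangle_x-(\tau+e(\theta))D_x(\theta).
$$

*(B) Suppose that every point of $\mathcal K$ is within $\eta$ of $\operatorname{supp}\rho$, and let $\eta'>\eta$. Then $\rho[n](B(x,C\eta'))\to1$, uniformly in $x$, as $\tau\to\infty$ and $|\xi|/\tau\to0$.*

*Proof.* If $\theta$ has a zero coordinate, both sides of (A) are $-\infty$. Otherwise write $\ln(\theta_o/x_o)=(\theta_o-x_o)/x_o-b_o$. Then $b_o\ge0$ and $\sum_ox_ob_o=D_x(\theta)$, so $|\sum_o\xi_ob_o|\le C|\xi|D_x(\theta)$. Since $\theta-x\in E$, (A) follows.

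In (B) we may assume that $\eta'$ is small. By compactness, $\rho(B(x,\eta'))$ is bounded away from zero. On this ball, the expression in (A) is at least $-C_1\tau\eta'^2-o(\tau)$. Outside $B(x,C\eta')$, it is at most $-cC^2\tau\eta'^2+o(\tau)$. Choose $C$ with $cC^2>C_1$. ∎

We refer to the case $\eta=0$ of (B) as *consistency*; compare [4].

## Appendix B: Proof of Theorem 1.A, Sufficiency

Statement 2 implies statement 1 because $\Phi(m_T)\le TV$. Here we show that statement 4 implies statements 3 and 2.

**Lemma 2.** *Let $\rho$ be flat, $t_j\to\infty$, $x_j\to x\in\mathcal U$, and $\xi_j/\sqrt{t_j}\to\xi$. Under $\rho[t_jx_j+\xi_j]$, the vector $y=\sqrt{t_j}(\theta-x_j)$ converges in law to $\Pi_x\xi+G_x$.*

*Proof.* Put $r=t_j^{-1/2}$. Let $\mu_j$ be the image of $\rho$ under $\theta\mapsto y$, divided by $\rho(B(x_j,r))$.

For large $j$, neighboring $r$-balls in a fixed neighborhood of $x$ have mass ratio at most $2$. Covering and chaining give $\mu_j(B(0,R))\le C3^R$ as long as $Rr\le r_0$, for some fixed $r_0>0$. The bound extends to larger $R$ because $\rho(B(x_j,r_0))$ is bounded away from zero.

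Let $\mu$ be a vague subsequential limit. It is nonzero, since $\mu(B(0,1))\ge1$. For each $b>0$, flatness at radius $br$ shows that $\mu(B(y,b))$ is constant for almost every $y$. Letting $b\to0$ shows that $\mu$ is a multiple of Lebesgue measure.

By Lemma 1 and (1), the likelihood converges locally uniformly to $\exp(\langle\Pi_x\xi,y\rangle_x-\|y\|_x^2/2)$. It is bounded by $Ce^{-c|y|^2}$. The growth bound on $\mu_j$ therefore makes the tails uniformly negligible. ∎

Taking $\xi_j=0$ gives statement 3.

**Lemma 3.** *Let $t_j\to\infty$ and $x_j\to x$. Let $\theta_j,\theta'_j$ be random points of $\mathcal M$ such that $\sqrt{t_j}(\theta_j-x_j)$ and $\sqrt{t_j}(\theta'_j-x_j)$ have the same absolutely continuous limit law. For any sequence of games and any distributions $z_j\in\mathcal M$,*
$$
\mathbb E\,c_{a(\theta_j)}\cdot z_j-\mathbb E\,c_{a(\theta'_j)}\cdot z_j\to0.
$$

*Proof.* The functions $f_j(y)=\sqrt{t_j}\,[\Phi_j(x_j+y/\sqrt{t_j})-\Phi_j(x_j)]$ are concave, uniformly Lipschitz, and zero at the origin. Every subsequence has a further subsequence on which $f_j\to f$.

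The restriction of $c_{a(\theta)}$ to $E$ is a supergradient of $f_j$ at $\sqrt{t_j}(\theta-x_j)$. Since $f$ is differentiable almost everywhere, this restriction has the same limit law for $\theta_j$ and $\theta'_j$. Finally,
$$
c_{a(\theta)}\cdot z_j=\Phi_j(x_j)+c_{a(\theta)}\cdot(z_j-x_j)+O(|\theta-x_j|).
$$
The costs are bounded, so the claim follows. ∎

*Proof that statement 4 implies statement 2.* Fix $\mathcal K$ and $\epsilon>0$. The first $\epsilon T$ steps contribute $O(\epsilon T)$ to the regret. Divide the remaining steps into blocks of length $\lceil T^{3/4}\rceil$. For a block starting at $t_0$, define
$$
Y=\Pi_{x_{t_0}}\zeta_{t_0}+\sqrt{t_0}\,G_{x_{t_0}},\qquad\Psi(m)=\mathbb E_G\,\Phi(m+Y),
$$
where $\mathbb E_G$ averages only over the auxiliary Gaussian vector.

Let $t$ be in the block. Because $\Phi$ is a minimum of linear functions, $\Psi(m_{t+1})-\Psi(m_t)$ lies between the two values of $\mathbb E_G\,c_{a(\theta')}\cdot z_{s_{t+1}}$ given by
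$$
\theta'=\frac{m_t+Y}{t}\qquad\text{and}\qquad\theta'=\frac{m_{t+1}+Y}{t+1}.
$$
For fixed $R$, we claim that
$$
\omega_t\cdot z_{s_{t+1}}=\Psi(m_{t+1})-\Psi(m_t)+o(1)\tag{2}
$$
uniformly over games, blocks, and histories with $|\zeta_{t_0}|\le R\sqrt T$ and $|\zeta_t-\zeta_{t_0}|\le T^{2/5}$.

Otherwise, take a sequence of counterexamples with $x_{t_0}\to x$ and $\zeta_{t_0}/\sqrt{t_0}\to\xi$. Then $t/t_0\to1$, $x_t\to x$, and $\zeta_t/\sqrt t\to\xi$. For both choices of $\theta'$, the vector $\sqrt t(\theta'-x_t)$ converges in law to $\Pi_x\xi+G_x$. By Lemma 2, so does $\sqrt t(\theta_t-x_t)$. Lemma 3 gives a contradiction.

By Chebyshev's inequality, the two conditions on $\zeta$ fail with probability at most $C/R^2+o(1)$. The error in (2) is bounded, so its expected absolute value tends to zero uniformly.

Now sum (2) within each block. We have $\mathbb E\sup_m|\Psi(m)-\Phi(m)|=O(\sqrt T)$, and there are $O(T^{1/4})$ blocks. Hence $\mathbb E\max_{t\le T}|R_t|\le C\epsilon T+o(T)$. Let $\epsilon\to0$. ∎

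## Appendix C: Proof of Theorem 1.A, Necessity

**Lemma 4.** *For every $k\ge1$, security implies $\mathcal U\subseteq\operatorname{supp}\rho$.*

*Proof.* Suppose that $x\in\mathcal U$ is outside the support. Choose $r\in(0,1)$ such that $\max_o|\theta_o-x_o|>r$ on the support. Consider the game with one state, whose alert distribution is $x$. One action costs zero. For each $o$ and each sign, another action has cost
$$
c_a\cdot\theta=\tfrac12\big(r\pm(\theta_o-x_o)\big).
$$
Then $V=0$. Every conjecture in the support assigns negative cost to some action, so COL never plays the zero-cost action. It pays $r/2$ at every step. ∎

### A. Rescaling and the Attack

Consider sequences $t_j\to\infty$, $x_j\to x\in\mathcal U$, and $r_j\to0$ with $\beta_j=t_jr_j^2\ge1$. We often omit $j$ from $t_j,r_j,\beta_j$. In this appendix, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are taken at the limit $x$. Put
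$$
y=(\theta-x_j)/r,\qquad q=D_{x_j}(\theta)/r^2.
$$
By (1), $|y|\le C(1+q)$, and $q=\|y\|^2/2+o(1)$ on bounded sets of $y$.

Say that counts $n=\tau x_j+\xi$ *approach* $(\kappa,v)\in(0,\infty)\times E$ if
$$
\tau/t\to\kappa,\qquad|\xi|/t\to0,\qquad\Pi_{x_j}\xi/(tr)\to v.
$$
For such counts, Lemma 1.A gives
$$
\frac{d\rho[n]}{d\rho[tx_j]}\propto\exp\Big(\beta\big[\langle v,y\rangle-(\kappa-1)q+o(1)(1+q)\big]\Big),\tag{3}
$$
where $o(1)$ is uniform in $\theta$.

We now define the games used in the attack. The alert distributions are the vertices of a fixed simplex in $\mathcal U$ that contains the Fisher ball of radius $3\delta>0$ about $x$. Given a unit vector $u\in E$ and $h\in\mathbb R$, choose $g_j$ such that
$$
g_j\cdot\theta=\langle u,\theta-x_j\rangle-rh
$$
for all distributions $\theta$. The two actions have costs $g_j$ and $-g_j$. These vectors are uniformly bounded, and we suppress the constant factor that scales them into $[-1,1]^{\mathcal O}$.

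The value of this game is at most $0$. COL selects $-g_j$ when $\langle u,y\rangle>h$, and $g_j$ when $\langle u,y\rangle<h$.

**Lemma 5 (Attack).** *Let $\psi(\varphi)$ be a periodic unit-speed parametrization of the boundary of a rectangle in $E$, with perimeter $P$. Let $0<\kappa_1<\kappa_2$. Suppose that, for almost every $(\kappa,\varphi)$ with $\kappa\in[\kappa_1,\kappa_2]$, the probability that COL selects $-g_j$ tends to $F(\kappa,\psi(\varphi))$ along all counts approaching $(\kappa,\psi(\varphi))$. Then an attacker can make the expected total cost of the first $\lfloor\kappa_2t\rfloor$ steps equal to*
$$
\frac{2\delta t}{P}\left|\int_{\kappa_1}^{\kappa_2}\oint_\psi F(\kappa,v)\,\langle u,dv\rangle\,d\kappa\right|+o(t).\tag{4}
$$

*Proof.* Draw $\varphi_0$ uniformly from $[0,P]$ and put $\varphi_\tau=\varphi_0+\delta\tau/(tr)$. For $\tau\ge\lfloor\kappa_1t\rfloor$, define target counts
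$$
\bar n_\tau=\tau x_j+tr\,\psi(\varphi_\tau).
$$
Before that time, interpolate linearly from $\bar n_0=0$. The increments of $\bar n$ are $x_j+O(r)$ in the initial part. Afterwards they equal $x_j+\delta\psi'(\varphi_\tau)$, except at the $o(t)$ steps that turn a corner.

Put $e_\tau=\Pi_{x_j}(n_\tau-\bar n_\tau)$. The attacker mixes its states so that the next alert has distribution
$$
\bar n_{\tau+1}-\bar n_\tau-t^{-1/2}e_\tau.
$$
For large $j$, this is feasible while $|e_\tau|\le t^{1/3}$. If that bound fails, the attacker plays arbitrarily from then on.

Until failure, $e_{\tau+1}$ equals $(1-t^{-1/2})e_\tau$ plus a bounded martingale difference. Azuma's inequality and a union bound show that failure has probability at most $Ct\exp(-ct^{1/6})$. Also, $n_\tau-\bar n_\tau$ is a martingale plus corrections of total size $O(t^{5/6})$, so it is $o(t)$ in probability.

Fix $\kappa$ and put $\tau=\lfloor\kappa t\rfloor$. The phase $\varphi_\tau$ is uniform modulo $P$. Since $t^{1/3}=o(tr)$, the counts $n_\tau$ approach $(\kappa,\psi(\varphi))$ in probability, conditionally on $\varphi_\tau=\varphi$. For almost every $(\kappa,\varphi)$, the conditional expected cost of the next step therefore tends to
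$$
\big(1-2F(\kappa,\psi(\varphi))\big)\,\delta\,\langle u,\psi'(\varphi)\rangle.
$$
The initial part costs $o(t)$. Apply bounded convergence, use $\oint\langle u,dv\rangle=0$, and choose the orientation of $\psi$ that makes the limit nonnegative. ∎

**Example (one atom).** Let $k\ge2$, and let $\rho$ be an equal mixture of the uniform prior and an atom at $x\in\mathcal U$. Take $x_j=x$, $h=0$, and $r^2=k\ln t/t$, so that the game does not depend on $t$.

For counts approaching $(\kappa,v)$, Lemma 1.A shows that the posterior odds of the atom are $\exp(\beta[1-\|v\|^2/\kappa+o(1)]/2)$. Thus $F$ is constant inside the ball $\|v\|^2<\kappa$ and equals $\mathbf 1\{\langle u,v\rangle>0\}$ outside it.

Choose a rectangle in the half-space where these two values differ. Place one side parallel to $u$ inside the unit ball and the opposite side outside it. With $\kappa_1,\kappa_2$ near $1$, (4) gives a linear loss at every large horizon in a single game.

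### B. Security Forces a Quadratic Limit

From now on, assume that $k\ge2$ and that COL is secure. Let $d(t,x)$ be the smallest radius such that
$$
\rho[tx]\big(\|\theta-x\|_x\le d(t,x)\big)\ge\tfrac12.
$$
By Lemma 4 and consistency, $d(t,x)\to0$ as $t\to\infty$, uniformly on compact subsets of $\mathcal U$.

**Lemma 6.** *Suppose that either $\beta_j=1$ for all $j$ or $\beta_j\to\infty$. Suppose also that there is a constant $C_0$ such that, for each $(\kappa,v)\in\Omega=(\frac18,2)\times E$,*
$$
d(\kappa t,\ x_j+rv/\kappa)\le C_0r\quad\text{for all large }j.\tag{5}
$$
*Then a subsequence of the functions*
$$
L_j(\kappa,v)=\frac1\beta\ln\int e^{\beta[\langle v,y\rangle-(\kappa-1)q]}\,d\rho[tx_j]
$$
*converges locally uniformly on $\Omega$ to a function*
$$
L(\kappa,v)=\frac{\|v\|^2}{2\kappa}+\langle w(\kappa),v\rangle+b(\kappa),\qquad\|w(\kappa)\|\le C_0.\tag{6}
$$

*Proof. Step 1: compactness.* Each $L_j$ is finite and convex. By (5) at $(1,0)$, half the mass of $\rho[tx_j]$ lies in a bounded set of $y$. This bounds $L_j$ from below pointwise.

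For an upper bound at $(\kappa,v)$, choose $\kappa'\in(\frac18,\kappa)$ and $n=t(\kappa'x_j+rv)$. For large $j$, the exponent in (3) is at least $\beta[\langle v,y\rangle-(\kappa-1)q-1]$. By (5), half the mass of $\rho[n]$ lies in a bounded set of $y$, on which that exponent is at most $C\beta$. The normalizing integral in (3) is therefore at most $2e^{C\beta}$.

Hence $L_j$ is pointwise bounded. Pass to a subsequence that converges locally uniformly to a convex function $L$.

*Step 2: limit laws.* Suppose that $n$ approaches $(\kappa,v)\in\Omega$. The error term in (3) can be bounded above and below by changing $\kappa$ by $o(1)$ and adding $o(1)$. Consequently,
$$
\frac1\beta\ln\int e^{\beta[\langle v',y\rangle-\kappa'q]}\,d\rho[n]\to L(\kappa+\kappa',v+v')-L(\kappa,v)
$$
for all $v'\in E$ and all small $\kappa'$.

If $\beta=1$, the law of $y$ converges to a law $\mu_{\kappa,v}$ with logarithmic moment generating function $L(\kappa,v+\cdot)-L(\kappa,v)$.

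If $\beta\to\infty$ and $L$ is differentiable at $(\kappa,v)$, Chernoff's bound gives
$$
(y,q)\to(\nabla_vL,\,-\partial_\kappa L)\quad\text{in probability}.\tag{7}
$$
In this case let $\mu_{\kappa,v}$ be the point mass at $\nabla_vL$.

In both cases, $\mu_{\kappa,v}$ is defined almost everywhere, has mean $\nabla_vL$, and has locally bounded first absolute moment.

*Step 3: rectangles.* Fix orthonormal $u,u'\in E$ and $\frac18<\kappa_1<\kappa_2<2$. Take a rectangle with corner $v$ and sides $\alpha u$ and $\alpha'u'$. By Fubini's theorem, for almost every $v$, the function $L$ is differentiable at almost every point $(\kappa,\psi(\varphi))$. Fix such a corner.

For all but countably many $h$, the hyperplane $\langle u,y\rangle=h$ is null for almost every $\mu_{\kappa,\psi(\varphi)}$. Lemma 5 then applies with
$$
F_h(\kappa,v)=\mu_{\kappa,v}(\langle u,y\rangle>h).
$$
Security forces the integral in (4) to vanish. Integrate this identity over $h$, using
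$$
\int_{\mathbb R}\big(F_h-\mathbf 1\{h<0\}\big)\,dh=\langle u,\nabla_vL\rangle.
$$
Only the two sides parallel to $u$ contribute, and we obtain
$$
\int_{\kappa_1}^{\kappa_2}\big[L(\kappa,v+\alpha u+\alpha'u')-L(\kappa,v+\alpha u)-L(\kappa,v+\alpha'u')+L(\kappa,v)\big]\,d\kappa=0.
$$
By continuity, the bracket vanishes for every $\kappa$ and every rectangle.

*Step 4: rigidity.* Every mollification $f$ of $L(\kappa,\cdot)$ satisfies $\partial_u\partial_{u'}f=0$ for all orthogonal $u,u'$. Its Hessian is therefore $\lambda(v)$ times the identity. Since $k\ge2$, every $u'$ has an orthogonal unit vector $u$, and
$$
\partial_{u'}\lambda=\partial_u\partial_u\partial_{u'}f=0.
$$
Removing the mollification gives $L=\lambda(\kappa)\|v\|^2/2+\langle w(\kappa),v\rangle+b(\kappa)$.

Thus $\mu_{\kappa,v}$ is a point mass or an isotropic Gaussian law, centered at $\lambda(\kappa)v+w(\kappa)$. By (5), it gives mass at least $\frac12$ to the closed Fisher ball of radius $C_0$ about $v/\kappa$. Its center must lie in that ball. This holds almost everywhere, and hence everywhere by continuity. Since $v$ is arbitrary, $\lambda(\kappa)=1/\kappa$ and $\|w(\kappa)\|\le C_0$. ∎

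### C. Security Forces the Parametric Rate

**Lemma 7.** *For every compact $\mathcal K\subset\mathcal U$, the function $Q(t,x)=\sqrt t\,d(t,x)$ is bounded on $(0,\infty)\times\mathcal K$.*

*Proof.* Suppose not. Choose $r_0>0$ such that the closed $r_0$-neighborhood $\mathcal K'$ of $\mathcal K$ in $\mathcal M$ lies in $\mathcal U$. On $\mathcal K'$, the function $d$ is bounded and tends to zero uniformly. Hence, for each $j$, there is $Q_j\ge j$ such that
$$
x\in\mathcal K',\quad Q(t,x)\ge Q_j\quad\Longrightarrow\quad d(t,x)\le r_0/(100j).
$$

Start from a pair $(t,x)$ with $x\in\mathcal K$ and $Q(t,x)\ge Q_j$. Move to $(t',x')$ whenever there is such a pair with
$$
t'/t\in(\tfrac18,2),\qquad|x'-x|\le j\,d(t,x),\qquad Q(t',x')>\tfrac32Q(t,x).
$$
Each move multiplies $d$ by more than $3/(2\sqrt2)>1.06$. While the points remain in $\mathcal K'$, the total distance traveled, including the next move, is at most
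$$
\frac{r_0}{100}\sum_{i\ge0}1.06^{-i}<r_0.
$$
So they never leave $\mathcal K'$, and the procedure stops. Call the final pair $(t_j,x_j)$, put $r_j=d(t_j,x_j)$, and pass to a subsequence on which $x_j$ converges.

We have $r_j\to0$ and $\beta_j\ge j^2$. Since no move is available, (5) holds with $C_0=5$. Let $L$ be the limit from Lemma 6.

By (7) and the relation $q=\|y\|^2/2+o(1)$,
$$
-\partial_\kappa L=\tfrac12\|\nabla_vL\|^2\quad\text{almost everywhere}.
$$
The functions $w$ and $b$ in (6) are locally Lipschitz, because $L$ is. Comparing coefficients gives $w'=-w/\kappa$ and $b'=-\|w\|^2/2$. Therefore $w(\kappa)=w(1)/\kappa$, and $L$ is smooth.

Apply (7) at $(1,0)$. By the definition of $r_j$, we get $\|w(1)\|=1$. Apply it again at $(\frac14,0)$ to get $d(t_j/4,x_j)/r_j\to4$. Hence
$$
Q(t_j/4,x_j)/Q(t_j,x_j)\to2.
$$
A further move was therefore available for large $j$, which is a contradiction. ∎

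### D. Completion of the Proof

*Statement 1 implies statement 4.* Let $x_j,x'_j\in\mathcal K$ satisfy $|x_j-x'_j|\le\epsilon_j\to0$. Fix $R\ge1$, and put $r_j=R\epsilon_j$ and $t_j=r_j^{-2}$. By Lemma 7, applied to a neighborhood of $\mathcal K$, condition (5) holds with a constant $C_0$ that does not depend on $R$.

Apply Lemma 6 with $\beta=1$. Every subsequence has a further subsequence on which $y$, under $\rho[t_jx_j]$, converges in law to $w+G_x$, with $\|w\|\le C_0$. Near $x$, the prior is proportional to $e^q\rho[t_jx_j]$. Its rescaled image, suitably normalized, thus converges vaguely to $e^{\langle w,y\rangle}dy$.

In these coordinates, $B(x_j,\epsilon_j)$ and $B(x'_j,\epsilon_j)$ have radius $1/R$ and lie within $2/R$ of the origin. Every limit point of the ratio of their masses therefore lies in $[e^{-C/R},e^{C/R}]$. Letting $R\to\infty$ proves flatness.

*Statement 3 implies statement 4.* Statement 3 implies $\mathcal U\subseteq\operatorname{supp}\rho$ and gives the same vague convergence directly, with $w=0$. ∎

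## Appendix D: Proof of Theorem 1.B

By Lemma 4, it remains to show that $\mathcal U\subseteq\operatorname{supp}\rho$ makes COL regret-free. Identify $\mathcal M$ with $\mathbb R$ through a unit vector $e\in E$.

The function $\Phi$ is concave and piecewise linear on $\mathcal M$. Consequently,
$$
c_{a(\theta)}\cdot z=A(z)-\sum_i\lambda_i\chi_i(\theta)(z-h_i),\qquad\Phi(z)=A(z)-\sum_i\lambda_i(z-h_i)^+,
$$
where $A$ is affine, $\lambda_i\ge0$, and $\sum_i\lambda_i\le C$. The function $\chi_i$ is $0$ below $h_i$, is $1$ above $h_i$, and takes a value in $[0,1]$ at $h_i$.

It suffices to show, uniformly over such pairs $(h,\chi)$, that
$$
\sum_{\tau\le t}\rho[n_{\tau-1}](\chi)\,(z_{s_\tau}-h)=\Big(\sum_{\tau\le t}(z_{s_\tau}-h)\Big)^++o(T),\tag{8}
$$
where the error is measured by its expected maximum absolute value over $t\le T$.

Fix $\epsilon>0$ such that the closed $2\epsilon$-neighborhood of $\mathcal K$ lies in $\mathcal U$. If $h$ is at distance at least $\epsilon$ from $\mathcal K$, consistency gives (8). Otherwise let $\nu_t$ be $\rho[n_t]$ conditioned on $|\theta-h|\le\epsilon$.

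We have $\mathbb E|\nu_t(\chi)-\rho[n_t](\chi)|\to0$ uniformly. If $|x_t-h|\le\epsilon/2$, this follows from consistency. If $x_t>h+\epsilon/2$, then $D_{x_t}$ on $[h-\epsilon,h]$ exceeds its values on $[h+\epsilon/4,h+\epsilon/2]$ by a positive constant, so both terms tend to $1$. The remaining case is symmetric.

For a measure $\nu$ on this interval, define
$$
\nu^b(d\theta)\propto e^{b(\theta-h)}\nu(d\theta),\qquad\Psi(\nu)=\int_{-\infty}^0\nu^b(\chi)\,db.
$$
The function $b\mapsto\Psi(\nu^b)$ is $1$-Lipschitz, and
$$
\Psi(\nu^b)-\Psi(\nu)=b\,\nu(\chi)+O(\epsilon b^2).
$$
Moreover, $\Psi$ does not decrease when $\nu$ is reweighted by a factor that is at least $1$ above $h$, at most $1$ below $h$, and equal to $1$ at $h$.

Put $g_o=e_o/h_o$, where $h_o$ is a coordinate of the point $h\in\mathcal M$. On the interval, $\ln(\theta_o/h_o)$ differs from $g_o(\theta-h)$ by at most $C\epsilon|\theta-h|$. By the monotonicity just stated, $\Psi(\nu_{t+1})$ lies between the values of $\Psi(\nu_t^b)$ at $b=g_{o_{t+1}}\pm C\epsilon$. Hence
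$$
\Psi(\nu_{t+1})-\Psi(\nu_t)=g_{o_{t+1}}\nu_t(\chi)+O(\epsilon).
$$

The same comparison over $t$ steps gives $\Psi(\nu_t)=\Psi(\nu_0^{S_t})+O(\epsilon t)$, where $S_t=\sum_{\tau\le t}g_{o_\tau}$. Both outer quarters of the interval have prior mass bounded away from zero, so $\Psi(\nu_0^b)=b^++O_\epsilon(1)$. Therefore
$$
\sum_{\tau\le t}g_{o_\tau}\nu_{\tau-1}(\chi)=S_t^++O(\epsilon t)+O_\epsilon(1).
$$
The conditional mean of $g_{o_\tau}$ is $\|e\|_h^2(z_{s_\tau}-h)$. By Doob's inequality, replacing $g_{o_\tau}$ by this mean causes an error of $O(\sqrt T)$. Divide by $\|e\|_h^2\ge1$, let $T\to\infty$, and then let $\epsilon\to0$. This proves (8). ∎

## Appendix E: Proof of Theorem 2

### A. Lower Bound

A stationary maximin strategy achieves $V$. It remains to approach $W$.

Take a maximizer $\pi$ in the definition of $W$. Perturb it to have full support while keeping its mean on $H$. Split it according to which action is costlier in each state, and mix each part slightly with $\pi$. This gives $\alpha\in(0,1)$ and interior points $p^{\mathsf S},p^{\mathsf C}$ of $Z$ such that
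$$
x=\alpha p^{\mathsf S}+(1-\alpha)p^{\mathsf C}\in H,\qquad\alpha\,c_{\mathsf S}\cdot p^{\mathsf S}+(1-\alpha)\,c_{\mathsf C}\cdot p^{\mathsf C}\ge W-\epsilon/2.
$$
Put $e=p^{\mathsf S}-p^{\mathsf C}$. Since $k\ge2$, there is a unit vector $f\in E$ with $\langle f,e\rangle_x=0$.

Fix a small $\eta>0$. With probability tending to $1$, the set $\Theta_M$ contains points $\theta^{\mathsf S},\theta^{\mathsf C}\in B(x,\eta)$ with these properties:

- Action $a$ is the unique best response to $\theta^a$.
- The vector $\theta^{\mathsf S}-\theta^{\mathsf C}$ makes an angle of at most $\eta$ with $f$ or $-f$.
- No other conjecture is within $|\theta^{\mathsf S}-\theta^{\mathsf C}|/\eta$ of $\theta^{\mathsf S}$.

To see this, fix two small balls on opposite sides of $H$, inside a large ball centered on $H$. Choose them so that the three properties hold whenever each small ball contains one point and the large ball contains no others. Scale this pattern by $M^{-1/k}$.

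Since $\dim H\ge1$, any fixed number $I$ of disjoint translates along $H$ fit within distance $O(M^{-1/k})$ of $x$. Their point counts converge to independent Poisson variables. In the limit, each translate succeeds with the same probability $p_0>0$. The limiting failure probability is at most $(1-p_0)^I$, and $I$ is arbitrary.

Choose $\tilde x$ on the segment between the two conjectures such that $D_{\tilde x}(\theta^{\mathsf S})=D_{\tilde x}(\theta^{\mathsf C})$. For small $\eta$, (1) shows that every other conjecture has larger divergence.

Put $l_o=\ln(\theta^{\mathsf S}_o/\theta^{\mathsf C}_o)$, so that $l\cdot\tilde x=0$. After normalization, the restriction of $l$ to $E$ is within $O(\eta)$ of $\pm\langle f,\cdot\rangle_x$. Choose the sign of $f$ so that $l\cdot f>0$. Then
$$
\tilde e=e-\frac{l\cdot e}{l\cdot f}f=e+O(\eta),\qquad l\cdot\tilde e=0.
$$

The attacker repeats the following cycle of length $B\approx T^{3/4}$. All four alert distributions lie in $Z$ when $\eta$ is small.

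| Phase | Length | Alert distribution |
|---|---|---|
| 1 | $\alpha B/2$ | $\tilde x+(1-\alpha)\tilde e+\eta f$ |
| 2 | $\alpha B/2$ | $\tilde x+(1-\alpha)\tilde e-\eta f$ |
| 3 | $(1-\alpha)B/2$ | $\tilde x-\alpha\tilde e-\eta f$ |
| 4 | $(1-\alpha)B/2$ | $\tilde x-\alpha\tilde e+\eta f$ |

Rounding the lengths changes the expected counts by $O(T^{1/4})$ in total. Each cycle averages to $\tilde x$. After $o(T)$ steps, the posterior therefore concentrates on the two chosen conjectures.

Their log posterior odds equal a constant plus $l\cdot n_t$. The mean of $l\cdot n_t$ traces a positive triangle of height $\Theta(T^{3/4})$ in phases 1–2 and a negative triangle in phases 3–4. Its standard deviation is $O(\sqrt T)$.

Except for $o(T)$ steps in expectation, COL thus plays $\mathsf S$ in phases 1–2 and $\mathsf C$ in phases 3–4. Its limiting average cost is at least $W-\epsilon/2-O(\eta)$.

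### B. Upper Bound

With probability tending to $1$, every point of $Z$ is within $\eta$ of $\Theta_M$. Put $g=c_{\mathsf S}-c_{\mathsf C}$. By Lemma 1.B, except for $o(T)$ steps in expectation, COL plays the best response to $m_t$ whenever $|g\cdot m_t|>C\eta T$.

Let $\tau\le T$ be the last time at which $|g\cdot m_\tau|\le C\eta T$. Appending $O(\eta T)$ steps of a suitable state, possibly a fractional number, moves the average of the first $\tau$ steps onto $H$. Those $\tau$ steps therefore cost at most $\tau W+O(\eta T)$, whatever the defender does.

For large $T$, the sign of $g\cdot m_t$ is constant after $\tau$ and agrees with that of $g\cdot(m_T-m_\tau)$. Apart from the exceptional steps, the remaining cost is
$$
\Phi(m_T-m_\tau)\le(T-\tau)V.
$$
Hence $J_T\le V^\sharp+O(\eta)+o(1)$, uniformly over attacker strategies. Taking $\eta$ small proves both bounds. ∎

## Appendix F: Proof of Proposition 1

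Let $X_t=x_t+\sigma G$, using a single auxiliary Gaussian vector $G$. Then $tX_t=\sum_{\tau\le t}(z_{s_\tau}+\sigma G)$, so
$$
c_{a(X_t)}\cdot(z_{s_t}+\sigma G)\le\Phi(tX_t)-\Phi((t-1)X_{t-1}).
$$
Summing and averaging over $G$ gives
$$
\sum_{t\le T}\mathbb E_G\,c_{a(X_t)}\cdot z_{s_t}\le TV+C\sigma T.
$$
Given $\theta_{t-1}$ and $x_t$, the laws of $X_t$ and $\theta_{t-1}+\sigma G$ differ in total variation by at most $C|\theta_{t-1}-x_t|/\sigma$. By Lemma 1.B, $\mathbb E|\theta_{t-1}-x_t|\le C\eta+o(1)$ uniformly. Combining these bounds proves the claim. ∎

## Appendix G: Proof of Theorem 3

### A. Proof of Theorem 3.A

The terms involving $h$ telescope. The expected total cost therefore differs by $O(1)$ from the expected sum of the stage costs $c^i_a$.

At its visits to state $i$, the defender runs the algorithm of §III for these costs. By Theorem 1, that algorithm is regret-free. Definition 1 bounds the maximum regret over all times, so it applies to the random number $N_i\le T$ of visits. These visits cost at most $V_h\,\mathbb EN_i+o(T)$ in expectation. Sum over $i$. ∎

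### B. Proof of Theorem 3.B

Alerts take values $o=\pm1$. The attacker's two actions give the alert mean $\frac12$ or $-\frac12$. Play consists of two-step episodes.

- In state 1, action $\mathsf S$ costs $o$ and leads to state 2. Action $\mathsf C$ costs $-o$ and leads to state 3.
- In state 2, the two actions cost $\pm4o/\gamma$, and play returns to state 1.
- In state 3, both actions cost $0$, and play returns to state 1.

Uniform randomization by either player makes every expected cost zero. Thus the value is $0$, and the base strategy has cost-to-go $0$ under every conjecture. The claim for $\ell=1$ follows from part (A) and Theorem 1.B.

Let $\mu_1,\mu_2\in[-1,1]$ be the sampled alert means in states 1 and 2. In state 2, COL selects the cost $-4\operatorname{sign}(\mu_2)\,o/\gamma$. In state 1, every $\ell\ge2$ leads it to compare $\mu_1-4|\mu_2|$ with $-\mu_1$. It therefore plays $\mathsf S$ if $\mu_1<2|\mu_2|$, and $\mathsf C$ if $\mu_1>2|\mu_2|$.

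Consider $2t$ episodes. In state 1, the attacker uses mean $\frac12$ for $t$ episodes and mean $-\frac12$ thereafter. In state 2, it uses mean $\frac12$ for the first $3t/4$ visits, mean $-\frac12$ for the next $3t/4$ visits, and mean $0$ thereafter.

After $\tau$ episodes with $j$ visits to state 2, where $\tau$ and $j$ are large, consistency gives
$$
\mu_1=\min\Big\{\tfrac12,\ \frac t\tau-\tfrac12\Big\}+o_{\mathbb P}(1),\qquad\mu_2=\min\Big\{\tfrac12,\ \Big(\frac{3t}{4j}-\tfrac12\Big)^+\Big\}+o_{\mathbb P}(1).
$$

Every posterior gives positive probability to $|\mu_2|>\frac12$, which forces $\mathsf S$. This probability does not change between visits to state 2. Hence any fixed number of visits is reached within $o(t)$ episodes with probability tending to $1$.

For $j\le\tau\le(1-\epsilon)t$, the displayed limits satisfy $\mu_1<2\mu_2$ with a positive margin. COL therefore plays $\mathsf S$ in all but $o(t)$ of the first $t$ episodes.

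For $t\le\tau<2t$, the two sides are equal at
$$
j^*(\tau)=\frac{3t\tau}{2t+\tau}.
$$
When $\tau\le(2-\epsilon)t$, COL plays $\mathsf S$ with probability $1-o(1)$ if $j\le j^*-\epsilon t$. It plays $\mathsf C$ with probability $1-o(1)$ if $j\ge j^*+\epsilon t$. Since $j^*(t)=t$ and the slope of $j^*$ on $[t,2t]$ lies in $[0,1]$, it follows that $j=j^*(\tau)+o_{\mathbb P}(t)$.

State 2 is thus visited $3t/2+o(t)$ times in expectation, and $\mu_2>0$ at all but $o(t)$ of these visits. The defender's gains in the first $3t/4$ visits cancel its losses in the rest.

In state 1, the first $t$ episodes cost $t/2+o(t)$. The remaining episodes are divided equally between the two actions, up to $o(t)$, and cost $o(t)$. The expected total is $t/2+o(t)$ over $4t$ steps. ∎
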